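# Broadcasting on $d$-ary Trees with $d\ge 9$: The BP Fixed Point Is Nowhere Analytic

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bit is broadcast down the $d$-ary tree through binary symmetric channels with crossover probability $\delta$. Yu and Polyanskiy showed that the limiting log-likelihood ratio (LLR) of the root is asymptotically Gaussian at the reconstruction threshold, and announced expansions to all orders. We show that for $d\ge9$ no perturbation theory of this kind can be made exact, at the threshold or anywhere in the reconstruction phase. For all arguments outside a set of Hausdorff dimension zero, the moment-generating function of the LLR is nowhere analytic in $\delta$. The same holds for the mutual information between root and boundary, for all root priors outside such a set. On each interval of $\delta$, every polynomial of degree $n$ approximates these functions with error at least $\exp(-n^{1-\gamma})$, for some $\gamma>0$ and infinitely many $n$. In particular, they are not Borel sums of their near-critical expansions. We do not decide whether the uniform prior is exceptional. The proof combines the instability of belief propagation at zero with a Mason–Stothers bound on gaps in convolution powers.**

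## I. Introduction

Each vertex $v$ of the infinite $d$-ary tree carries a bit $X_v$. The root has $\mathbb P[X_0=0]=p$, and each edge independently flips the bit with probability $\delta$. Let $X_{L_h}$ be the bits at depth $h$, and define
$$I(\delta,p)\triangleq\lim_{h\to\infty}I(X_0;X_{L_h}).$$
For $0<p<1$ and $\delta\le\frac12$, this limit is positive exactly when $\delta<\delta_c=\frac12(1-d^{-1/2})$ [1]–[3].

Put $\tau=\delta_c-\delta$. Jain, Koehler, Liu and Mossel [4] proved that the rescaled LLR becomes Gaussian as $\tau\to0^+$. Yu and Polyanskiy [5] strengthened this to convergence of moment-generating functions and found the leading term of $I(\delta,\frac12)$. They also announced expansions to every order in $\tau$. Their later work [6] proves that the non-trivial symmetric fixed point of belief propagation (BP) is unique.

We ask whether perturbation theory can recover the exact values. One could try to sum the series, resum it by Borel's method, or expand around another value of $\delta$. Each of these procedures returns an analytic function of $\delta$. We show that for $d\ge9$ and almost every $p$, the function $I(\cdot,p)$ is analytic on no subinterval of $(0,\delta_c)$. We know of no earlier result of this kind for any $d$.

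The closest phenomenon is the Griffiths singularity of disordered magnets [7]. On the Bethe lattice it has been investigated through partition function zeros [8], [9]. For the scalar Gaussian channel, Zhang [10] characterizes analyticity of the MMSE at the single point of zero signal-to-noise ratio. In contrast to our result, the entropy rate of a positive hidden Markov chain is analytic [11], although the support of its belief distribution moves with the parameters.

### A. BP recursion

Write $\theta=1-2\delta$. Given $X_0=0$, the LLR at depth $h$ converges in law to a variable $R\sim\mu_\theta$, which is non-zero for $\delta<\delta_c$ (see [5, Proposition 1]). Its law satisfies $d\mu_\theta(r)=e^rd\mu_\theta(-r)$ and
$$\frac R2\overset{(d)}=\sum_{j=1}^d\epsilon_jf\Big(\frac{R_j}2\Big),\qquad f(u)\triangleq\operatorname{artanh}(\theta\tanh u).\tag{1}$$
Here the $R_j$ are copies of $R$, each sign $\epsilon_j$ is negative with probability $\delta$, and all are independent.

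Let $M(\delta,z)\triangleq\mathbb E[e^{zR}]$ and $Y\triangleq\tanh(R/2)$. Symmetry gives $\mathbb E[Y^{2k-1}]=\mathbb E[Y^{2k}]$. Expanding the relative entropies with respect to the boundary law for $p=\frac12$ gives
$$I(\delta,p)=\sum_{k\ge1}\frac{1-(2p-1)^{2k}}{2k(2k-1)}\,\mathbb E[Y^{2k}].\tag{2}$$

## II. Main Results

Let $E_n(F;\mathcal I)$ be the smallest uniform error on $\mathcal I$ with which a polynomial of degree at most $n$ approximates $F$. All intervals have positive length.

**Theorem 1.** *Fix $d\ge9$. There is a set $Z\subset\mathbb R$ of Hausdorff dimension zero with the following property. For every compact interval $\mathcal I\subset(0,\delta_c)$ there is $\gamma>0$ such that*
$$E_n(F;\mathcal I)\ge\exp(-n^{1-\gamma})\quad\text{for infinitely many }n,$$
*whenever $F=I(\cdot,p)$ with $p\in(0,1)\setminus Z$, or $F=M(\cdot,z)$ with $z\in\mathbb R\setminus Z$.*

**Corollary 1** (Limits of Perturbation Theory)**.** *Let $d\ge9$ and let $F$ be as in Theorem 1.*

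1. *$F$ is analytic at no point of $(0,\delta_c)$. On each subinterval it fails to belong to some Gevrey class of order greater than one.*
2. *On no interval $(0,\tau_0)$ is $F(\delta_c-\tau)$ the sum of a convergent series in powers of $\sqrt\tau$, or a convergent Borel integral $\tau^{-1}\int_0^\infty e^{-s/\tau}B(s)\,ds$.*
3. *As functions of two real variables, $I$ is analytic at no point of $(0,\delta_c)\times(0,1)$, and $M$ is analytic at no point of $(0,\delta_c)\times\mathbb R$.*

*Remark 1.* An exceptional set is necessary, since $M(\delta,0)=M(\delta,-1)=1$. Part 3 needs none.

*Remark 2.* The EXIT-chart method replaces $\mu_\theta$ by a member of a finite-dimensional family, such as $\mathcal N(m,2m)$. Suppose the moment-generating function of the family is analytic in its parameters, and these solve a non-degenerate analytic system in $\delta$. Then the prediction is analytic. For $d\ge9$, no such description is exact on any interval.

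*Remark 3.* Here is an informal guide to the proof. If $\mu_\theta$ depended analytically on $\theta$, its singular points would move with bounded speed. The BP map is expanding near zero, so it accelerates singular points there. The difficulty is that singularities can cancel under convolution. We show that a $d$-th convolution power must nevertheless have a fast singular point in every window of relative length greater than $1/d$. For $d\ge9$ this forces the largest speed to exceed itself.

## III. Proof of Nowhere Analyticity

Fix a compact interval $\Theta\subset(d^{-1/2},1)$. Positive constants $c,C$ may change from line to line. We write $\nu(\varphi)=\int\varphi\,d\nu$. When working with sequences we suppress the index and pass freely to subsequences.

We use the following classical facts [12, §3.2], [13, §16.1].

* **Compactness.** Consider a sequence of plurisubharmonic (psh) functions on a domain, locally uniformly bounded above. A subsequence either tends to $-\infty$ locally uniformly, or converges in $L^1_{\rm loc}$, together with its gradients, to a psh function $U$. For compact $E$ and continuous $\phi$, the limit superior of $\sup_E(U_k-\phi)$ is at most $\sup_E(U-\phi)$ (Hartogs' lemma). An inequality between psh functions that holds almost everywhere holds everywhere.
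* **Three lines.** If $u\not\equiv-\infty$ is subharmonic on $\mathbb C$ and bounded above on horizontal strips, then $u^*(y)\triangleq\sup_xu(x+iy)$ is convex.
* **Ahlfors–Heins.** If $u\not\equiv-\infty$ is subharmonic for $\Im w>0$ and $u\le C\Im w$, then $u(\rho w)/\rho\to\sup(u/\Im w)\cdot\Im w$ in $L^1_{\rm loc}$ as $\rho\to\infty$.
* **Bernstein.** A polynomial of degree $n$ bounded by $1$ on $\Theta$ is bounded by $e^{Cn|\Im\theta|}$ when $\Re\theta$ stays in a compact subset of the interior of $\Theta$. A function holomorphic and bounded by $1$ on a fixed neighborhood of a compact interval has $E_n\le Ce^{-cn}$.

### A. Normalization

Let $a=a(\theta)$ be the unique positive solution of $a=d\,f(a)$. It is analytic in $\theta$, and (1) gives $\operatorname{ess\,sup}|R|=2a$. Define
$$g_\theta(x)=\frac{f(ax)}{f(a)},\qquad w_\theta(x)=\sqrt{\cosh^2ax-\theta^2\sinh^2ax},\qquad \nu_\theta(\varphi)=\mathbb E\Big[e^{-R/2}\varphi\Big(\frac R{2a}\Big)\Big].$$
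Then $\nu_\theta$ is an even measure on $[-1,1]$ of mass at most one. Since $(1-\delta)e^u+\delta e^{-u}=e^{f(u)}w(u/a)$, equation (1) becomes
$$\nu_\theta(e^{-isx})=\nu_\theta\big(w_\theta e^{-isg_\theta/d}\big)^d,\qquad s\in\mathbb C.\tag{3}$$
The functions $g_\theta$, $g_\theta^{-1}$ and $w_\theta^{\pm1}$ are jointly holomorphic near $\Theta\times[-1,1]$.

**Lemma 1.** *There is $\alpha\in(0,1)$ such that $\nu_\theta(e^{rx})\ge\exp(r-Cr^\alpha)$ for all $r\ge1$ and $\theta\in\Theta$.*

*Proof.* Cauchy–Schwarz against the sum of the boundary spins gives the usual bound $\mathbb E[Y^2]\ge(d\theta^2-1)/((d-1)\theta^2)$. Hence $\mathbb P[R\ge2ax_0]\ge c$ on $\Theta$, for some fixed $x_0\in(0,1)$. Let $x_{j+1}=g(x_j)$. By (1),
$$\mathbb P[R\ge2ax_{j+1}]\ge\big(\tfrac12\mathbb P[R\ge2ax_j]\big)^d,$$
so $\mathbb P[R\ge2ax_j]\ge e^{-Cd^j}$. Concavity of $g$ gives $1-x_j\le e^{-cj}$. Take $j$ with $\sqrt r\le d^j<d\sqrt r$. □

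Let $\Pi^n_\theta$ be the measure-valued polynomial of degree at most $n$ that interpolates $\nu_\theta$ at the Chebyshev nodes of $\Theta$. The interpolation operator has norm $O(\ln n)$. Let $a_-$ and $a_+$ be the minimum and maximum of $a$ on $\Theta$, and let
$$\Omega=\{|\Re x|<2a_+/a_-,\ |\Im x|<1/a_+\}.$$
For $\theta\in\Theta$, both $g_\theta$ and $w_\theta$ are holomorphic and uniformly bounded on $\Omega$. Put
$$\varepsilon_n=\sup\big\{|\nu_\theta(\varphi)-\Pi^n_\theta(\varphi)|:\ \theta\in\Theta,\ \varphi\text{ holomorphic on }\Omega,\ |\varphi|\le1\big\}.$$
Call a sequence *fast* if, for every $\gamma>0$, it is eventually at most $\exp(-n^{1-\gamma})$. Most of the work goes into the following statement.

**Proposition 1.** *For $d\ge9$, the sequence $\varepsilon_n$ is not fast.*

### B. Expansion of the BP map

Define
$$D(x)=\partial_\theta g_\theta(x),\qquad\lambda=g'(1),\qquad\ell(x)=\tfrac12\big(1-\lambda-(1+\lambda)|x|\big).$$
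The function $D$ is odd, and $D(\pm1)=0$.

**Lemma 2.** *Let $d\ge9$, $\theta\in(d^{-1/2},1)$ and $m\in[0,1]$. There is an interval $[x_1,x_2]\subset(-1,1)$ of length greater than $2/d$ on which*
$$mg'\ell+(1-m)D>m.$$

*Proof.* Let $J=\operatorname{artanh}\theta$, and let a dot denote $\partial_J$. We have $f(u)=\frac12\ln\frac{\cosh(u+J)}{\cosh(u-J)}$, so
$$f'(u)=\frac{\tanh(u+J)-\tanh(u-J)}2=\frac{\sinh2J}{\cosh2J+\cosh2u},$$
$$\dot f(u)=\frac{\tanh(u+J)+\tanh(u-J)}2=\frac{\sinh2u}{\cosh2J+\cosh2u}.$$

Since $f(u)\ge\theta\tanh u$ and $d\theta>3$, we have $d\,f(2.9)>2.9$. If $J\ge\frac13$, then $f(6J)\ge J-\frac12e^{-10J}>\frac23J$. Thus $a\ge\max(2.9,6J)$. Also $f'(a)\le\theta\cosh^2J/\sinh^2a$, which gives
$$\lambda=\frac{af'(a)}{f(a)}\le\frac{a\cosh^2(a/6)\cosh a}{\sinh^3a}<0.05.$$
The last step holds because the fraction is decreasing for $a\ge2.9$ and is below $0.045$ at $2.9$.

Put $\beta=g'\ell-1$, which is even and decreasing on $[0,2/d]$. We claim that $D>0$ on $(0,1)$, and that
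$$D(x')\le D(x''),\quad\beta(x')+\beta(x'')>0\qquad\text{if }0\le x'\le x'',\ x'+x''\le2/d.\tag{4}$$
Note that here $ax'+ax''\le2f(a)<2J$.

*The claims about $D$.* Let $G=f-uf'$ and
$$\Psi(u)=J\dot f(u)-G(u)=\frac12\int_{u-J}^{u+J}v\operatorname{sech}^2v\,dv.$$
We have $\dot g(x)=\frac da\big(\dot f(ax)-\frac{\dot a}aG(ax)\big)$, and this vanishes at $x=1$. Hence $D(x)$ is a positive multiple of $\Delta(ax)$, where
$$\Delta=\Psi-c_*\dot f,\qquad c_*=\Psi(a)/\dot f(a).$$
Now $\dot f'>0$, and
$$\frac{\Delta'(u)}{\dot f'(u)}=J-c_*-\frac{u\sinh2J\sinh2u}{1+\cosh2J\cosh2u}$$
is strictly decreasing for $u>0$. Since $\Delta(0)=\Delta(a)=0$, the function $\Delta$ first increases and then decreases, and it is positive on $(0,a)$.

Because $\operatorname{sech}^2$ is decreasing, $\Psi(a)\le af'(a)$. Therefore $c_*\le a\sinh2J/\sinh2a$, and $a\ge6J$ gives
$$c_*(1+\cosh^22J)\le\frac{a\sinh6J}{\sinh2a}\le\frac{3J}{\cosh a}<J.$$
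For $0<y\le J$, let
$$W=\frac12\int_{2J-y}^{2J+y}\operatorname{sech}^2v\,dv=\frac{\sinh y\cosh y}{\cosh^22J+\sinh^2y}\ge\frac{\tanh y}{\cosh^22J}.$$
From $J-y$ to $J+y$, the function $\Psi$ increases by $\frac12\int_{2J-y}^{2J+y}v\operatorname{sech}^2v\,dv\ge JW$. The function $\dot f$ increases by $W+\tanh y$. So $\Delta(J+y)>\Delta(J-y)$. Letting $y\to0$ shows that $\Delta$ peaks at or after $J$. These two facts give the first inequality in (4).

*The claim about $\beta$.* As $f'$ decreases on $[0,\infty)$, there is $y\in[0,J]$ with
$$g'(x')+g'(x'')\ge d\big(f'(J-y)+f'(J+y)\big)=\tfrac d2\big(\tanh(2J-y)+\tanh(2J+y)\big).$$
By concavity, this is at least
$$\frac d2(\tanh J+\tanh3J)=\frac{2d\theta(1+\theta^2)}{1+3\theta^2}\ge\frac{2\sqrt d\,(d+1)}{d+3}\ge5.$$
Both $g'$ and $\ell$ decrease on $[0,1]$, and $\ell$ is affine there. Chebyshev's sum inequality gives
$$\beta(x')+\beta(x'')+2\ge5\ell(1/9)=(20-25\lambda)/9>2.$$

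*Conclusion.* If $m=0$, positivity of $D$ suffices. Otherwise $\Xi=m\beta+(1-m)D$ is positive at $0$. Let $(-x',x'')$ be the component of $\{\Xi>0\}$ in $(-1,1)$ containing $0$, and suppose its length is at most $2/d$. Then $\Xi(-x')=\Xi(x'')=0$, so $\beta(x'')\le0$. By (4), $\beta(x')>0$, whence $x'<x''$. But now (4) gives $\Xi(-x')+\Xi(x'')>0$, a contradiction. □

### C. Gaps in convolution powers

Describing singularities through limits of logarithms of Fourier transforms goes back to Hörmander [14]. The next lemma is known (see [15]), and we include the short proof.

**Lemma 3.** *Let $U_0\not\equiv-\infty$ be psh on $\mathbb C^2$, with $U_0(z)\le C|\Im z|$. Define*
$$H(\mathbf y)=\lim_{\rho\to\infty}\rho^{-1}\sup_{\mathbf x\in\mathbb R^2}U_0(\mathbf x+i\rho\mathbf y).$$
*Then $H$ is the support function of a compact convex set, and $U_0\le H(\Im z)$. Along some sequence $\rho\to\infty$, the functions $U_0(\rho z)/\rho$ converge in $L^1_{\rm loc}$ to a psh function $U\le H(\Im z)$ with $U(i\mathbf y)=H(\mathbf y)$ for all $\mathbf y\in\mathbb R^2$.*

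*Proof.* By three lines, $\sup_{\mathbf x}U_0(\mathbf x+i\mathbf y)$ is convex, and it is non-positive at $0$. This gives the claims about $H$. Compactness gives a limit $U\le H(\Im z)$.

Apply the Ahlfors–Heins theorem to $w\mapsto U_0(\mathbf x+w\mathbf y)$. Hartogs' lemma on small balls around $i\mathbf y$ then yields
$$U(i\mathbf y)\ge\sup_{\Im w>0}U_0(\mathbf x+w\mathbf y)/\Im w.$$
The supremum of the right side over $\mathbf x$ is $H(\mathbf y)$. □

The Wronskian proof of the Mason–Stothers theorem [16] shows that a gap between consecutive exponents in the $d$-th power of a polynomial is at most $1/d$ of the degree of that power. We adapt that proof to functions known only up to exponentially small errors.

For a sequence $L\to\infty$, write $[F]=L^{-1}\ln|F|$. The variables are $(\omega,\zeta)$, and $y=\Im\zeta$. For compact convex $K\subset\mathbb R^2$, put
$$H(y',y)=\max_{(x,v)\in K}(vy'+xy).$$
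As a function on $\mathbb C^2$, $H$ means $H(\Im\omega,\Im\zeta)$.

**Lemma 4** (No long gaps)**.** *Suppose $K$ projects onto $[-1,1]$ in the coordinate $x$, and let $-1<x_1<x_2<1$. Let $\mathbb D$ be a disc centered at $i$ in the upper half-plane. Let $V,A,B$ be sequences of holomorphic functions on $\mathbb D\times\mathbb C$. Assume that $[V^d]\to U$ in $L^1_{\rm loc}$, where $U$ is psh, $U\le H$, and $U(i,iy)=H(1,y)$ for all real $y$. Assume also that, locally uniformly,*
$$[A]\le C+\max(-2y,x_1y)+o(1),\qquad[B]\le C+\max(x_2y,2y)+o(1),$$
$$[V^d-A-B]\le H-c+o(1).$$
*Then $x_2-x_1\le2/d$.*

*Proof.* Let $u_A,u_B$ be limits of $[A],[B]$, possibly $-\infty$. Then $u_A\le\max(u_B,H)$ and $u_B\le\max(u_A,H)$. Fix $\omega$. Unless it is identically $-\infty$, the convex function $u_A^*(y)$ has slopes at most $x_1$. Likewise $u_B^*(y)$ has slopes at least $x_2$. If both are finite they agree at no more than one point, and wherever they differ the larger is at most $H$. So in all cases $u_A,u_B\le H$.

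Choose $y_0$ such that the one-sided derivatives $s_-\le s_+$ of $H(1,\cdot)$ at $y_0$ enclose $(x_1+x_2)/2$. Replace $\zeta$ by $\zeta+y_0\omega$, and multiply $V^d,A,B$ by $e^{iLH(1,y_0)\omega}$. This reduces us to
$$H(\Im\omega,y)=H_0(y)+o(|y|)\quad(y\to0),\qquad H_0(y)=\max(s_-y,s_+y).$$
The slope bounds now give $u_A\le x_1y$ for $y\ge0$, and $u_B\le x_2y$ for $y\le0$.

As $\epsilon\to0$, every limit of $\epsilon^{-1}U(i+\epsilon\omega,\epsilon\zeta)$ is at most $H_0$. By Hartogs' lemma it equals $H_0$ at $(0,\pm i)$. The maximum principle on the two half-spaces shows that the limit is $H_0$.

Make this rescaling in $V,A,B$, with $\epsilon\to0$ sufficiently slowly, and replace $L$ by $\epsilon L$. Absorb $V^d-A-B$ into $B$. By Fubini's theorem we can fix $\omega$ so that $L^1_{\rm loc}$ convergence persists in $\zeta$. We obtain functions of one variable with $N=V^d=A+B$ and $[N]\to H_0$. Up to a locally uniform $o(1)$, they satisfy
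$$[A]\le x_1y,\quad[B]\le s_+y\quad(y\ge0),\qquad\quad[A]\le s_-y,\quad[B]\le x_2y\quad(y\le0).$$

Set $Q=A'V-dAV'$. Then
$$V^{d-1}Q=A'B-AB',\qquad(A/N)'=Q/V^{d+1}.$$
By Cauchy's estimates, $A'$ and $B'$ obey the same bounds as $A$ and $B$. Since $|s_\pm|\le1$, every limit $u_Q$ of $[Q]$ satisfies
$$u_Q\le(x_1+1/d)y\quad(y\ge0),\qquad u_Q\le(x_2-1/d)y\quad(y\le0).$$

Suppose $x_2-x_1>2/d$. Averaging over the unit disc gives $u_Q(0)<0$, so $[Q]\le-c$ on a fixed neighborhood of $0$. Since gradients converge in $L^1_{\rm loc}$, a subsequence of $[N]$ converges to $H_0$ uniformly on almost every vertical segment. Take such a segment, very short, near $0$, and crossing the real axis.

On this segment $(A/N)'\to0$ uniformly. At its upper end $A/N\to0$, since $x_1<s_+$. At its lower end $1-A/N=B/N\to0$, since $s_-<x_2$. This is impossible. □

### D. Transport of Fourier bounds

The next lemma replaces a measure whose Fourier transform grows at rate $b$ by a measure of moderate mass at height $b$.

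**Lemma 5.** *Consider real sequences $t\to\infty$ and $b\to0$. Let $\pi$ be complex measures of total variation $e^{o(t)}$, supported within distance $o(1)$ of $[-1,1]$. Suppose that for each fixed $C$, eventually*
$$|\pi(e^{-i\xi x})|\le2e^{b\xi}\qquad(t/C\le\xi\le Ct).$$
*Let $\psi$ and $G$ be holomorphic and uniformly bounded on a fixed neighborhood of $[-1,1]$. Suppose $G$ converges to a function $G_\infty$ that is real, with positive derivative, on $[-1,1]$. Fix $0<q_1<\min G_\infty'$ and $q_2>\max G_\infty'$, and put*
$$k(z)=e^{-tz^2}\,\frac{e^{iq_2tz}-e^{iq_1tz}}{2\pi iz},\qquad\rho(z)=\int k(z-x)\,d\pi(x).$$
*For each small $\epsilon>0$, we have $|\rho|=O(t)$ on $\Gamma=[-1-\epsilon,1+\epsilon]+ib$. Moreover, for complex $s=t+o(t)$,*
$$\pi(\psi e^{-isG})=\int_\Gamma\psi e^{-isG}\rho\,dz+O(e^{-ct}).$$

(In $k$, the denominator contains the number $\pi$.)

*Proof.* Let $\chi$ be the convolution of $\mathbb 1_{[q_1t,q_2t]}$ with the $\mathcal N(0,2t)$ density. Up to a constant factor,
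$$\rho(z)=\int\chi(\xi)e^{i\xi z}\pi(e^{-i\xi x})\,d\xi.$$
For $z\in\Gamma$ and $\xi\in[q_1t/2,2q_2t]$, the integrand is at most $2$ in modulus. For other $\xi$, we have $\chi(\xi)\le e^{-c(t+|\xi|)}$, while the remaining factors are $e^{o(t+|\xi|)}$. This bounds $\rho$.

Fix $x$ in the support of $\pi$, and consider $\int_\Gamma\psi(z)e^{-isG(z)}k(z-x)\,dz$. Deform $\Gamma$ to pass below $x$, and separate the two terms of $k$. The term containing $q_j$ has modulus at most a constant times
$$|z-x|^{-1}\exp\Big(t\big\{\Im G_\infty(z)-q_j\Im z+(\Im z)^2-(\Re z-\Re x)^2+o(1)\big\}\Big).$$
Push the contour for $q_2$ up, and the contour for $q_1$ down, by a small fixed amount, keeping the endpoints. The exponent is then at most $-ct$ on the horizontal parts, and at most $(-\epsilon^2+o(1))t$ on the vertical parts. The only residue picked up is $\psi(x)e^{-isG(x)}$. Integrate in $x$. □

### E. Growth of the speed

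In this subsection we assume that $d\ge9$ and that $\varepsilon_n$ is fast, and we derive a contradiction.

Let $\kappa=(1-\alpha)/21$. For large $T$, set $n=\lceil T^{1+4\kappa}\rceil$, so that $\varepsilon_n\le\exp(-T^{1+3\kappa})$. Define
$$N(\theta,s)=\Pi^n_\theta(e^{-isx}),\qquad V(\theta,s)=\Pi^n_\theta\big(w_\theta e^{-isg_\theta/d}\big).$$
Since $\Pi^n_\theta$ is real and even for real $\theta$, we have $N(\bar\theta,\bar s)=\overline{N(\theta,s)}$.

Let $|s|\le T^{1+2\kappa}$. For $\theta\in\Theta$,
$$|N(\theta,s)-\nu_\theta(e^{-isx})|\le\exp(-T^{1+2\kappa}).\tag{5}$$
If $\Re\theta$ stays in a compact subset of the interior of $\Theta$ and $|\Im\theta|\le T^{-6\kappa}$, then
$$\ln|N(\theta,s)|\le|\Im s|+Cn|\Im\theta|+1,\qquad|N-V^d|\le\exp(-T^{1+2\kappa}).\tag{6}$$
The first bound follows from (5) and Bernstein's inequality. For the second, (3) gives $|N-V^d|\le\exp(-\frac12T^{1+3\kappa})$ on $\Theta$. On a fixed complex neighborhood of $\Theta$, this difference is at most $e^{Cn}$. Apply the two-constants theorem on a half-disc, whose arc has harmonic measure $O(|\Im\theta|)$.

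Call $(\theta,t)$ *admissible* if $\Re\theta$ lies in the middle half of $\Theta$, and
$$T^{-8\kappa}\le\Im\theta\le T^{-7\kappa},\qquad T^{1-\kappa}\le t\le T^{1+\kappa}.$$
Define the *speed*
$$S(\theta,t)=1+\frac{\ln^+|N(\theta,t)|}{t\,\Im\theta}.$$

**Lemma 6.** *There is $\Lambda>1$ such that, for all large $T$ and every admissible $(\theta,t)$, some $(\theta',t')$ satisfies*
$$|\Re\theta'-\Re\theta|\le T^{-\kappa},\qquad1\le\frac{\Im\theta'}{\Im\theta}\le\Lambda,\qquad\frac1\Lambda\le\frac{t'}t\le\Lambda,\tag{7}$$
*and $S(\theta',t')\ge(1+1/\Lambda)S(\theta,t)$.*

*Proof.* Otherwise there is a sequence of counterexamples $(\vartheta+i\eta,t)$ with $\Lambda\to\infty$ and $\Lambda\le\ln T$. Write $S$ for their speeds. We may assume that $\vartheta\to\theta_0$ and $1-1/S\to m\in[0,1]$. Unsubscripted $g,D,\lambda,\ell$ will refer to $\theta_0$.

Put $L=\eta tS$. By (6), $T^{1-9\kappa}\le L\le CT^{-2\kappa}t$. Throughout the box (7),
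$$\ln|N(\theta',t')|\le(m+o(1))\,S\,t'\,\Im\theta'.\tag{8}$$
We study the psh functions
$$[N](\omega,\zeta)=L^{-1}\ln|N(\vartheta+\eta\omega,\,t+L\zeta)|.$$

*Step 1: an upper bound.* Let $t'\in[t/2,3t/2]$. For bounded $\omega$, we claim
$$\ln|N(\vartheta+\eta\omega,t')|\le(m+o(1))|\Im\omega|Lt'/t+2.$$
For $|\Im\omega|\ge1$ this is (8). For $0\le\Im\omega\le1$, apply the maximum principle on the rectangle of height $1$ with $|\Re\omega|\le T^{6\kappa}$. Use (8) on its top and (6) on its other sides. The two short sides have harmonic measure $O(\exp(-T^{6\kappa}))$ and are negligible. The lower half-plane follows by conjugation.

Now apply the two-constants theorem in $s$ to
$$\ln|N|-|\Im s|-(m+o(1))|\Im\omega|L\,\Re s/t,$$
on the two half-discs of radius $t/2$ centered at $t$. On the arcs this function is at most $o(t)$, by (6). From $t+L\zeta$ the arcs have harmonic measure $O(L/t)$. Hence, locally uniformly,
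$$[N]\le|\Im\zeta|+m|\Im\omega|+o(1).\tag{9}$$

*Step 2: the limiting convex set.* The function $\Im s-\ln|\nu_\vartheta(e^{-isx})|$ is non-negative and superharmonic for $\Im s>0$. By Lemma 1, its value at $it$ is at most $Ct^\alpha$. If it were at least $\epsilon L$ on the segment $t+iL+[0,L]$, harmonic measure in $\{\Im s>L\}$ would make that value at least $c\epsilon L^2/t$. This is impossible for fixed $\epsilon>0$, since $L^2/t^{1+\alpha}\ge T^\kappa$. Together with (5), we get
$$\sup_{\zeta\in i+[0,1]}[N](0,\zeta)\to1.$$
Also $[N](i,0)\to m$ if $m>0$.

Thus $[N]$ has a limit $U_0\not\equiv-\infty$. Let $H,U$ be given by Lemma 3, and let $K$ be the set with support function $H$. Conjugation symmetry gives $K=-K$. By (9) and Hartogs' lemma, $H(0,1)=1$ and $H(1,0)=m$. So $K\subset[-1,1]\times[-m,m]$, and $K$ meets each of the lines $x=1$, $x=-1$ and $v=m$.

Multiply $\eta$ and $L$ by a common factor, at most $\sqrt\Lambda$, that tends to infinity slowly enough along the sequence in Lemma 3. Keeping the notation, we now have
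$$[N]\to U,\qquad L=o(t),\qquad\eta=(1-m+o(1))L/t.$$
By (6), $[V^d]\to U$ as well.

Fix a small $\epsilon>0$. Let $\mathbb D=\{|\omega-i|<\epsilon\}$ and $b=(m+2\epsilon)L/t$. From now on $\theta=\vartheta+\eta\omega$ with $\omega\in\mathbb D$, and $s=t+L\zeta$. By (8), for each fixed $C$, eventually
$$|N(\theta,\xi)|\le e^{b\xi}\qquad(t/C\le\xi\le Ct).\tag{10}$$
The total variation of $\Pi^n_\theta$ is at most $Cne^{Cn\eta}=e^{o(t)}$.

*Step 3: the ends of $K$.* Apply Lemma 5 to $\pi=\Pi^n_\theta$, $\psi=w_\theta$ and $G=g_\theta/d$. For real $x$, Taylor's formula gives
$$L^{-1}\Im\big(s\,g_\theta(x+ib)\big)=g(x)y+mg'(x)+(1-m)D(x)+O(\epsilon)+o(1).$$
This bounds $[V^d]$, and hence $U$, on $\mathbb D\times\mathbb C$. Evaluate at $(i,iy)$ and let $\epsilon\to0$:
$$H(1,y)\le\max_{|x|\le1}\big\{g(x)y+mg'(x)+(1-m)D(x)\big\}.$$
Letting $y\to\pm\infty$ shows that every point $(\pm1,v)\in K$ has $v\le m\lambda$. As $K=-K$, such points also have $v\ge-m\lambda$.

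The chords joining these points to a point of $K$ with $v=m$ lie on or above the graph of $m\ell$. Therefore
$$H(1,y)\ge xy+m\ell(x)\qquad(|x|\le1,\ y\in\mathbb R).\tag{11}$$

*Step 4: a long gap.* Let $\pi$ be the image of $w_\theta\Pi^n_\theta$ under $g_\theta$. Then $\pi(e^{-i\xi x})=V(\theta,d\xi)$. By (6) and (10), this is at most $2e^{b\xi}$ in modulus on the required range.

Apply Lemma 5 with $G=g_\theta^{-1}$ and $\psi=1/(w_\theta\circ G)$. It expresses $N(\theta,s)$ as an integral over $\Gamma$, up to $O(e^{-ct})$. Parametrize $\Gamma$ by $z=g(x)+ib$. For small $\epsilon$ we have $|x|\le2$. Taylor's formula now gives
$$L^{-1}\Im\big(sG(z)\big)=xy+\frac{m-(1-m)D(x)}{g'(x)}+O(\epsilon)+o(1).\tag{12}$$

Take $[x_1,x_2]$ from Lemma 2 at $\theta_0$. Let $A$ and $B$ be the parts of the integral with $x\le x_1$ and $x\ge x_2$. They are holomorphic on $\mathbb D\times\mathbb C$, and by (12) they satisfy the bounds required in Lemma 4.

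On $[x_1,x_2]$, the fraction in (12) is strictly smaller than $m\ell(x)$, by Lemma 2. We also have $|H(\Im\omega,y)-H(1,y)|\le\epsilon$. So, for small $\epsilon$, (6), (11) and (12) give
$$[V^d-A-B]\le H-c+o(1).$$
Lemma 4 now yields $x_2-x_1\le2/d$, contrary to Lemma 2. □

*Proof of Proposition 1.* Start with $\Re\theta$ at the midpoint of $\Theta$, with $\Im\theta=T^{-8\kappa}$ and $t=T$. Apply Lemma 6 a total of $\lfloor\kappa\ln T/\ln\Lambda\rfloor$ times. All points visited are admissible. Since $S\ge1$ initially, the last point has $S(\theta,t)\ge T^{c_0}$, for a constant $c_0>0$ and all large $T$.

Fix $0<\gamma<\min(c_0,\kappa)$, and let $n'=\lceil T^\gamma t\rceil\le n$. Because $\varepsilon_n$ is fast, the polynomials $N(\cdot,t)$ and $\Pi^{n'}_{\cdot}(e^{-itx})$ differ by at most $e^{-t}$ on $\Theta$. The second is bounded by $2$ there. Bernstein's inequality gives
$$|N(\theta,t)|\le e^{-t+Cn\Im\theta}+2e^{Cn'\Im\theta}\le1+2e^{Cn'\Im\theta}.$$
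Hence $S(\theta,t)\le CT^\gamma$, a contradiction. □

### F. Proofs of the Theorem and Corollary

*Proof of Theorem 1.* Let $\Theta$ be the image of $\mathcal I$ under $\delta\mapsto1-2\delta$. Let $P^n_\theta$ interpolate $\mu_\theta$ at the Chebyshev nodes, and put $\sigma^n_\theta=\mu_\theta-P^n_\theta$. This signed measure is supported on $[-2a_+,2a_+]$. It has total mass zero and total variation $O(\ln n)$.

Let $\Phi_n(\theta,z)$ be the interpolation error of $M$, or of $I$ with $z=2p-1$. It is holomorphic in $z$, on $\mathbb C$ in the first case and on the unit disc in the second, by (2). It is locally uniformly $O(\ln n)$. We claim that
$$e_n\triangleq\sup\{|\Phi_n(\theta,z)|:\ \theta\in\Theta,\ |z|\le\tfrac12\}$$
is not fast.

Suppose it is fast. Put $y=r$ in the case of $M$, and $y=\tanh(r/2)$ in the case of $I$. Cauchy's estimates give $|\sigma^n_\theta(y^k)|\le(Ck)^ke_n$ for $k\ge1$. In the second case this uses (2) and the equality of consecutive moments of $Y$.

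Consider a function holomorphic and bounded by $1$ on a fixed neighborhood of $[-2a_+,2a_+]$. On that interval it is within $Ce^{-cj}$ of a polynomial in $y$ of degree $j$ with coefficients at most $C^j$. Taking $j=\lfloor n^{1-\gamma}\rfloor$ for arbitrary $\gamma>0$, we see that its integral against $\sigma^n_\theta$ is fast, uniformly in $\theta$ and in the function.

Apply this to $\varphi_\theta(r)=e^{-r/2}\varphi(r/2a(\theta))$, where $\varphi$ is holomorphic and bounded by $1$ on $\Omega$. Then $\nu_\theta(\varphi)-P^n_\theta(\varphi_\theta)$ is uniformly fast. The function $\theta\mapsto P^n_\theta(\varphi_\theta)$ is holomorphic and bounded by $e^{Cn}$ on a fixed neighborhood of $\Theta$. It is therefore within $e^{-n}$ of a polynomial of degree $O(n)$. It follows that $\varepsilon_n$ is fast, contrary to Proposition 1. This proves the claim.

Hence there are $\gamma\in(0,\frac14)$, infinitely many $n$, and points $\theta_n\in\Theta$ with
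$$\sup_{|z|\le1/2}|\Phi_n(\theta_n,z)|\ge\exp(-n^{1-2\gamma}).$$
Fix a compact set of values of $z$. By Jensen's formula, $\Phi_n(\theta_n,\cdot)$ has $O(n^{1-2\gamma})$ zeros in a slightly larger disc. Dividing them out and applying Harnack's inequality gives
$$|\Phi_n(\theta_n,z)|\ge\exp(-Cn^{1-3\gamma/2})$$
at distance at least $\rho_n=\exp(-n^{\gamma/2})$ from these zeros.

Since $\sum_nn\rho_n^s<\infty$ for every $s>0$, the points lying in infinitely many of the excluded discs form a set of Hausdorff dimension zero. At every other real point, for infinitely many $n$,
$$E_n(F;\mathcal I)\ge\frac{|\Phi_n(\theta_n,z)|}{C\ln n}\ge\exp(-n^{1-\gamma}).$$

Finally, take the union of the exceptional sets over both families, over an exhaustion by compact sets, and over all intervals with rational endpoints. Every interval contains one of the latter. □

*Proof of Corollary 1.* Suppose $F$ is Gevrey of order $s\ge1$ on a compact interval, that is, $|F^{(k)}|\le C^{k+1}(k!)^s$ for all $k$. Jackson's inequality, optimized over $k$, gives $E_n\le C\exp(-cn^{1/s})$. This contradicts Theorem 1 if $s<1/(1-\gamma)$, and part 1 follows.

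The representations in part 2 are analytic on $(0,\tau_0)$, so part 1 excludes them. For part 3, every open set contains a segment on which the second variable is constant and outside $Z$. □

## IV. Remaining Cases

The hypothesis $d\ge9$ enters only through Lemma 2. We have not proved the result for $2\le d\le8$. The proof uses a whole family of test functions, so it does not decide whether the particular prior $p=\frac12$ is exceptional, and it does not cover the probability of error. It also gives no explicit value of $\gamma$.

Theorem 1 is compatible with the existence of asymptotic expansions to all orders. It shows that, for $d\ge9$ and the functions it covers, these expansions cannot be turned into exact formulas by ordinary or Borel summation.
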